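# Order-free recursive density estimation for spatial data

Claude

*Autonomous unpublished manuscript*

*Estimation récursive de la densité pour données spatiales, indépendante de l'ordre de visite*

**Abstract.** How accurate can a recursive density estimator for a random field on $\mathbb Z^N$, $N\ge2$, be if its value may not depend on the order in which the sites are visited? We answer this for affine functions of a running sum with deterministic coefficients, in pointwise mean square error, for $\beta$-Hölder densities on $\mathbb R^d$ and polynomially mixing fields. The best rate valid on all connected regions of $n$ sites containing the origin is $n^{-2\beta/(2\beta+Nd)}$. No finite number of running sums restores the usual rate on these regions. We also find the exact rates on convex regions of limited elongation and on staircases, where the loss is logarithmic. On rectangles, for weighted second-order kernel estimators with vanishing bandwidths and no dominant site, the least possible loss is the $N$-th power of the constant known in the temporal case.

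**Résumé.** Nous étudions les estimateurs de la densité qui sont des fonctions affines, à coefficients déterministes, d'une somme indexée par les sites de $\mathbb Z^N$. Pour une densité höldérienne et un champ polynomialement mélangeant, la meilleure vitesse quadratique ponctuelle valable sur toutes les régions connexes contenant l'origine est $n^{-2\beta/(2\beta+Nd)}$. D'autres familles de régions sont également traitées.

## 1. Introduction

A recursive density estimator is updated from its previous value and the new observation alone. A time series supplies the order of the updates, but a spatial region can be explored in many orders. Two surveyors who have made the same measurements at the same sites would expect to report the same estimate. We determine what this requirement costs.

Recursive kernel estimators go back to Wolverton and Wagner [12] and Yamato [13]. Weighted families were studied by Hall and Patil [6] and Amiri [2]. For independent data and regularly varying stepsizes and bandwidths, Mokkadem et al. [8] showed that the best recursive mean square error exceeds that of the Parzen–Rosenblatt estimator by the factor
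$$\rho=\Big[\frac1{16}\Big(\frac{d+4}{d+2}\Big)^{2d+4}\Big]^{1/(d+4)};\tag{1}$$
see [6] for $d=1$. For random fields, the non-recursive theory goes back to Tran [10]. Amiri, Dabo-Niang and Yahaya [3] introduced a recursive spatial estimator and studied its mean square and almost sure convergence. El Machkouri and Reding [5] obtained the mean square error and asymptotic normality for a spatial version of the Hall–Patil class.

The estimator of [3] is written in two forms. In the first, each site carries a bandwidth. In the second, used for the asymptotics, the sites are enumerated and the bandwidth decreases with the rank. The two agree along one prescribed exploration, but only the first is independent of the exploration. Even the lexicographic rank of a site changes when a rectangle is widened. This raises a question that we have not found in the literature: *can one assignment of bandwidths to sites serve all regions at once?*

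The answer depends on the shape of the regions. Recursion alone, or independence of the order alone, costs at most a constant factor. For affine recursions with deterministic coefficients, the two together cost a constant on rectangles, a power of $\log n$ on staircases, and a power of $n$ on connected regions. In the last case the dimension $d$ of the data is replaced by $Nd$. The lower bounds on rates allow an arbitrary signed kernel and weight at each site. The exact constant on rectangles extends (1) to fields and requires no regular variation.

Section 2 defines the estimators and Section 3 lists the assumptions. The results are stated in Section 4 and proved in Section 5.

## 2. The order-free recursive estimates

Let $(X_i)_{i\in\mathbb Z^N}$, $N\ge2$, be a strictly stationary field with values in $\mathbb R^d$ and marginal density $p$. We estimate $p(x_0)$ at a fixed point $x_0$. Norms are Euclidean, $\mathbb N=\{0,1,\dots\}$, and $\langle i\rangle=\prod_k(1+i_k)$ for $i\in\mathbb N^N$. For any array $(f_i)$ we write $f(A)=\sum_{i\in A}f_i$.

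A *region* is a finite deterministic set $A\subset\mathbb Z^N$ containing $0$. It is *convex* if $A=\mathbb Z^N\cap\operatorname{conv}A$. We use the following families.

- The *rectangles* $\prod_k\{0,\dots,n_k-1\}$.
- The family $\mathcal S$ of *staircases*, that is, finite unions of rectangles.
- The family $\mathcal A$ of regions connected in the nearest-neighbour graph.
- The family $\mathcal C_1$ of connected convex regions.
- For $1<t<N$, the family $\mathcal C_t$ of convex regions with $\max_{i\in A}\|i\|\le|A|^{1/t}$.

Connected regions satisfy the last inequality with $t=1$.

Put $K_h(x)=h^{-d}K((x-x_0)/h)$. Given weights $w_i>0$ and bandwidths $h_i>0$ attached to the sites, let
$$p_A(x_0)=\frac1{w(A)}\sum_{i\in A}w_iK_{h_i}(X_i).\tag{2}$$
The choice $w_i=h_i^{d(1-\ell)}$, $\ell\in[0,1]$, gives the first form of the estimator of [3].

More generally, let $\mathcal E_m$ be the class of families of estimators
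$$T_A=b_A+c_A\cdot\sum_{i\in A}g_i(X_i),\tag{3}$$
where the $g_i:\mathbb R^d\to\mathbb R^m$ are bounded Borel functions and $b_A\in\mathbb R$, $c_A\in\mathbb R^m$ are deterministic. Such an estimator stores $m$ running sums. Sums over disjoint sets of sites can be added, as with the mergeable summaries of [1]. The coefficients may depend on the whole geometry of $A$.

The class $\mathcal E_1$ contains (2). It also contains every nondegenerate affine recursion whose result does not depend on the order.

**Proposition 1.** *Let $\mathcal W$ be $\mathcal A$ or $\mathcal S$. For $A\in\mathcal W$, let $T_A$ be a bounded Borel function of $(X_i)_{i\in A}$, with $T_{\{0\}}$ nonconstant. Suppose that, whenever $s\notin A$ and $A,A\cup\{s\}\in\mathcal W$, the identity*
$$T_{A\cup\{s\}}=a_{A,s}T_A+G_{A,s}(X_s)$$
*holds for all values of the data, with a number $a_{A,s}\ne0$ and a function $G_{A,s}$. Then $(T_A)$ has the form (3) with $m=1$.*

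## 3. General assumptions

Fix $\beta>0$, $L>0$ and $\theta>2N$. Let $l$ be the largest integer strictly smaller than $\beta$.

**H 3.1.** *For $i\ne j$, the pair $(X_i,X_j)$ has a density $f_{ij}$ with $\|f_{ij}-p\otimes p\|_\infty\le L$, and its strong mixing coefficient satisfies $\alpha(\sigma(X_i),\sigma(X_j))\le L\|i-j\|^{-\theta}$.*

**H 3.2.** *The partial derivatives of $p$ of orders $0,\dots,l$ are bounded by $L$. Those of order $l$ are $(\beta-l)$-Hölder with constant $L$.*

**H 3.3.** *$K$ is bounded and compactly supported, $\int K=1$, and its moments of orders $1,\dots,l$ vanish.*

For the exact constant we replace H 3.2 and H 3.3 by the following.

**H 3.4.** *$p$ is bounded and of class $C^2$, $K$ is a bounded symmetric density with finite second moment, and*
$$\sigma^2:=p(x_0)\int K^2>0,\qquad \mu:=\frac12\int y^\top D^2p(x_0)y\,K(y)\,dy\ne0.$$

Assumption H 3.1 concerns only pairs of sites. It is weaker than the dependence conditions of [3], which require $\theta>4N$.

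The maximal risk of an estimator on a region $A$ is
$$\Delta(A)=\sup\mathbb E\,(T_A-p(x_0))^2,$$
where the supremum is over all fields satisfying H 3.1 and H 3.2. Set
$$\gamma(\kappa)=\frac{2\beta}{2\beta+\kappa d},\qquad r=\gamma(1).$$
Thus $n^{-r}$ is the usual minimax rate [11].

## 4. Optimality results

We call $\psi$ the *order-free rate* of a family $\mathcal W$ if
$$0<\inf_{T\in\mathcal E_1}\ \limsup_{A\in\mathcal W,\ |A|\to\infty}\frac{\Delta(A)}{\psi(|A|)}<\infty.$$

**Theorem 1.** *The order-free rates are as follows. Each is attained by (2), with a kernel satisfying H 3.3, weights $w_i=1$ and the bandwidths shown.*

| Family | Rate $\psi(n)$ | Bandwidth $h_i$ |
|---|---|---|
| Connected, $\mathcal A$ | $n^{-2\beta/(2\beta+Nd)}$ | $(1+\lVert i\rVert)^{-N/(2\beta+Nd)}$ |
| Convex, $\mathcal C_t$, $1\le t<N$ | $n^{-2\beta/(2\beta+Nd/t)}$ | $(1+\lVert i\rVert)^{-N/(2\beta+Nd/t)}$ |
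| Staircases, $\mathcal S$ | $n^{-r}(\log n)^{(N-1)r(1-r)}$ | $\big[\langle i\rangle\log^{(N-1)r}(1+\langle i\rangle)\big]^{-1/(2\beta+d)}$ |

*The lower bounds hold even if the risk is restricted to independent observations.*

The loss is therefore geometric. By (4) below, the Parzen–Rosenblatt estimator attains $n^{-r}$ on every region, and so does the recursive estimator that gives the $j$-th visited site the bandwidth $j^{-1/(2\beta+d)}$. The first is not recursive and the second is not order-free.

Storing several sums reduces the loss on connected regions but never removes it.

**Theorem 2.** *Let $m\ge2$.*

(i) *Some $T\in\mathcal E_m$ satisfies $\Delta(A)\le C|A|^{-\gamma(N^{1/(m-1)})}$ for all $A\in\mathcal A$.*

(ii) *Every $T\in\mathcal E_m$ satisfies $\displaystyle\limsup_{A\in\mathcal A,\ |A|\to\infty}|A|^{\gamma(N^{1/(m+1)})}\Delta(A)=\infty$.*

Let $\gamma_m$ be the supremum of the exponents attainable on $\mathcal A$ with $m$ sums. Since $\gamma'(1)=-r(1-r)$, Theorem 2 gives $\gamma_m<r$ and
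$$r-\gamma_m\sim r(1-r)\,\frac{\log N}{m}\qquad(m\to\infty).$$
We do not determine $\gamma_m$ for fixed $m\ge2$.

On rectangles only the constant is affected. Take $\beta=2$, so that $r=4/(d+4)$, and let
$$M_0=\min_{h>0}(\sigma^2h^{-d}+\mu^2h^4)=(\sigma^2/r)^r\,(\mu^2/(1-r))^{1-r}.$$
This is the optimal constant of the Parzen–Rosenblatt estimator with kernel $K$.

**Theorem 3.** *Assume H 3.1 and H 3.4. Suppose that $h_i\to0$ as $\|i\|\to\infty$ and that $\sum_{i\in\mathbb N^N}w_i^2h_i^{-d}=\infty$. Then, as all sides of the rectangle $Q$ tend to infinity,*
$$\limsup\,|Q|^{4/(d+4)}\,\mathbb E\,(p_Q(x_0)-p(x_0))^2\ge\rho^NM_0.$$
*For $w_i=1$ and $h_i=b\langle i\rangle^{-1/(d+4)}$ with a suitable $b>0$, the limit exists and equals $\rho^NM_0$.*

The divergence condition says that no fixed site keeps a positive share of the variance. No monotonicity, product structure or regular variation is assumed. For $d=1$, the factor $\rho\approx1.060$ becomes $1.124$ on $\mathbb Z^2$ and $1.192$ on $\mathbb Z^3$.

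## 5. Proofs

### 5.1. Proposition 1

Both families are closed under unions. In each, a region can be enlarged to any region containing it by adding one site at a time within the family.

By induction, $T_A=b_A+\sum_{i\in A}g_{A,i}(X_i)$, and this representation is unique if we require $g_{A,i}(0)=0$. For $A\subset A'$, the recursion gives a number $a\ne0$ with $g_{A',i}=ag_{A,i}$ for all $i\in A$. Define $c_A\neq0$ by $g_{A,0}=c_Ag_{\{0\},0}$. Then $a=c_{A'}/c_A$, so $g_{A,i}/c_A$ does not change when $A$ is enlarged. Comparing two regions with their union shows that it depends only on $i$. □

### 5.2. Three lemmas

**Lemma 1.** *Assume H 3.1, with $p$ bounded and $K$ bounded and integrable. Put $v_i=w_ih_i^{-d/2}$. For every finite set $A$,*
$$\operatorname{Var}\sum_{i\in A}w_iK_{h_i}(X_i)\le C\sum_{i\in A}v_i^2.$$
*If H 3.4 holds and $h_i\to0$, this variance differs from $\sigma^2\sum_Av_i^2$ by at most $\sum_A\delta_iv_i^2$, where $\delta_i\to0$ does not depend on $A$.*

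*Proof.* Let $Y_i=h_i^{d/2}K_{h_i}(X_i)$. Then $\operatorname{Var}Y_i\le\|p\|_\infty\int K^2$, and $\operatorname{Var}Y_i\to\sigma^2$ in the second case. For $i\ne j$, the bound on $f_{ij}$ and the covariance inequality $|\operatorname{Cov}(Y_i,Y_j)|\le4\alpha\|Y_i\|_\infty\|Y_j\|_\infty$ give
$$|\operatorname{Cov}(Y_i,Y_j)|\le C\min\big\{(h_ih_j)^{d/2},\ (h_ih_j)^{-d/2}\|i-j\|^{-\theta}\big\}\le C\|i-j\|^{-\theta/2}.$$
Since $\theta>2N$, the sums $e_i=\sum_{j\ne i}|\operatorname{Cov}(Y_i,Y_j)|$ are bounded. If $h_i\to0$, they tend to $0$ by dominated convergence. Finally, $2v_iv_j\le v_i^2+v_j^2$ bounds the off-diagonal part of the variance by $\sum_Ae_iv_i^2$. □

Under H 3.2 and H 3.3, Taylor's formula gives $|\mathbb EK_h(X_i)-p(x_0)|\le Ch^\beta$. Hence, for (2) with unit weights on any set $A$ of $n$ sites,
$$\Delta(A)\le\frac C{n^2}\sum_{i\in A}h_i^{-d}+C\Big(\frac1n\sum_{i\in A}h_i^\beta\Big)^2.\tag{4}$$

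The lower bounds use the usual bump perturbations [11]. In the spirit of constrained risk inequalities [4], a small variance in one problem will force a bias in another. Here the two problems are two regions.

Let $p_0$ be a Gaussian density with variance so large that H 3.2 holds with $L/2$. Let $\varphi$ be smooth and supported in the unit ball, with $\varphi(0)=1$ and $\int\varphi=0$. Put $\varphi_h(x)=\varphi((x-x_0)/h)$. For $T\in\mathcal E_m$ define
$$u_i^h=\int g_i\varphi_h\in\mathbb R^m.$$

**Lemma 2.** *There is a constant $C_0$, independent of $T$, such that for $0<h\le1$ and $E\subset A$,*
$$|c_A\cdot u^h(A)-1|\le C_0h^{-\beta}\Delta(A)^{1/2},\tag{5}$$
$$\sum_{i\in E}|c_A\cdot u_i^h|\le C_0\big(|E|\,h^d\,\Delta(A)\big)^{1/2}.\tag{6}$$

*Proof.* For a small fixed $a>0$, all the functions $p_h=p_0+ah^\beta\varphi_h$ are densities satisfying H 3.2. Take independent observations. The biases of $T_A$ under $p_h$ and $p_0$ differ by $ah^\beta(c_A\cdot u^h(A)-1)$, which proves (5).

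Since $\int\varphi_h=0$, the number $c_A\cdot u_i^h$ is the covariance under $p_0$ of $c_A\cdot g_i(X_i)$ and $(\varphi_h/p_0)(X_i)$. Its square is thus at most $Ch^d\operatorname{Var}(c_A\cdot g_i(X_i))$. These variances sum to at most $\Delta(A)$, so (6) follows from the Cauchy–Schwarz inequality. □

For $m=1$, write $u_i=u_i^1$. These numbers play the role of weights, but may have either sign.

**Lemma 3.** *There are $\varepsilon_0,c>0$ such that the following hold for every $T\in\mathcal E_1$.*

(a) *If $\Delta(A)\le\varepsilon_0$, then $u(A)\ne0$ and*
$$|u_i|\le2C_0\Delta(A)^{1/2}|u(A)|\le\tfrac12|u(A)|\qquad(i\in A).$$
*In particular, removing one site from $A$ does not change the sign of $u(A)$.*

(b) *Let $0<\varepsilon,\varepsilon'\le\varepsilon_0$. Let $\nu$ be a finitely supported measure on regions $A$ with $|A|\le n$ and $\Delta(A)\le\varepsilon$. Let $B$ be a region with $\Delta(B)\le\varepsilon'$. If*
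$$\nu\{A:i\in A\}\ge1\quad(i\in B),\qquad\int|u(A)|\,d\nu\le D\,|u(B)|,$$
*then $n\,\varepsilon\,(\varepsilon')^{d/(2\beta)}\ge cD^{-2}$.*

*Proof.* Take $\varepsilon_0=(4C_0)^{-2}$. By (5) with $h=1$, we have $\frac12\le c_Au(A)\le\frac32$ whenever $\Delta(A)\le\varepsilon_0$. Then (6) gives (a).

For (b), choose $h^\beta=2C_0\sqrt{\varepsilon'}$. By (5), $c_Bu^h(B)\ge\frac12$. Using (6) and $|c_A|^{-1}\le2|u(A)|$, we obtain
$$|u(B)|\le3|u^h(B)|\le3\int\sum_{i\in A}|u_i^h|\,d\nu\le6C_0(nh^d\varepsilon)^{1/2}D\,|u(B)|.$$
Divide by $|u(B)|\ne0$. □

### 5.3. Theorem 1

**Upper bounds.** Let $A\in\mathcal C_t$, or $A\in\mathcal A$ with $t=1$. Put $n=|A|$ and $\gamma=\gamma(N/t)$. On $A$ we have $\|i\|\le n^{1/t}$, so $h_i^{-d}\le Cn^{1-\gamma}$. The $j$-th smallest value of $1+\|i\|$ is at least $cj^{1/N}$, so $\sum_Ah_i^\beta\le C\sum_{j\le n}j^{-\gamma/2}$. Now (4) gives $\Delta(A)\le Cn^{-\gamma}$.

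On a staircase, $\langle i\rangle\le n$, so the first term of (4) is $O(\psi(n))$. At most $x(1+\log x)^{N-1}$ sites satisfy $\langle i\rangle\le x$. The $j$-th smallest value of $\langle i\rangle$ is therefore at least $cj/\log^{N-1}(1+j)$. Hence
$$\sum_{i\in A}h_i^\beta\le C\sum_{j\le n}j^{-r/2}\log^{(N-1)r(1-r)/2}(1+j),$$
and the second term of (4) is also $O(\psi(n))$.

For the lower bounds, suppose that $T\in\mathcal E_1$ satisfies $\Delta(A)\le\eta\,\psi(|A|)$ on all sufficiently large regions of the family. We show that $\eta\ge c>0$, with $c$ independent of $T$. By Lemma 3(a), some site $i^*$ of a region of the family has $u_{i^*}\ne0$. On large regions of the family containing $i^*$,
$$|u(A)|\ge c_T\,\psi(|A|)^{-1/2},\tag{7}$$
where $c_T>0$ may depend on $T$ and $\eta$.

**Lower bound for staircases.** Let $\mathcal Q_J$ be the set of rectangles with sides $2^{k_1},\dots,2^{k_N}$, where $k_1+\dots+k_N=J$. Their union is the staircase
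$$H_J=\{i\in\mathbb N^N:\lambda(i)\le J\},\qquad\lambda(i)=\sum_k\lceil\log_2(1+i_k)\rceil,$$
and $|H_J|\asymp2^JJ^{N-1}$. Each $Q\in\mathcal Q_J$ is obtained from $H_J$ by removing one site at a time within $\mathcal S$. By Lemma 3(a), for large $J$ all the $u(Q)$ have the same sign.

The number of rectangles of $\mathcal Q_J$ containing a site $i\in H_J$ is
$$\binom{J-\lambda(i)+N-1}{N-1}=\sum_{j=\lambda(i)}^J\binom{J-j+N-2}{N-2}.$$
Consequently,
$$\sum_{Q\in\mathcal Q_J}|u(Q)|=\Big|\sum_{j=0}^J\binom{J-j+N-2}{N-2}u(H_j)\Big|.\tag{8}$$
By (7), the left side exceeds $2^{Jr/4}$ for large $J$. The sequence $2^{-jr/8}|u(H_j)|$ must therefore be unbounded. So for infinitely many $J$,
$$|u(H_j)|\le2^{-(J-j)r/8}|u(H_J)|\qquad(j\le J).$$
For these $J$, (8) is at most $D|u(H_J)|$, where $D$ depends only on $N$ and $r$.

Apply Lemma 3(b) with $B=H_J$ and the counting measure on $\mathcal Q_J$. Since $d/(2\beta)=(1-r)/r$,
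$$c\le2^J\,\eta\psi(2^J)\,\big(\eta\psi(|H_J|)\big)^{(1-r)/r}\le C\eta^{1/r}.$$

**Lower bound for convex and connected regions.** As $\mathcal C_1\subset\mathcal A$, it suffices to treat $\mathcal C_t$, $1\le t<N$. Put $\gamma=\gamma(N/t)$. Let $R$ range over the norms of sites, and let $B_R=\{i:\|i\|\le R\}$. This region belongs to $\mathcal C_t$ for large $R$. We cover it by the rotations of a thin region.

*Step 1: the thin regions.* Let $\vartheta$ be a unit vector. For $t>1$, put
$$P_\vartheta=\big\{s\vartheta+y:\ s\ge-1,\ y\perp\vartheta,\ \|y\|\le\Lambda(1+s)^{(t-1)/(N-1)}\big\},$$
$$A_\vartheta=B_R\cap P_\vartheta,\qquad A_\vartheta^\circ=B_R\cap\operatorname{int}P_\vartheta.$$
The convex body $P_\vartheta\cap\{\|x\|\le R\}$ has volume asymptotic to $c\Lambda^{N-1}R^t$, and its inradius tends to infinity. Both $|A_\vartheta|$ and $|A_\vartheta^\circ|$ are thus asymptotic to this volume, uniformly in $\vartheta$. Fix $\Lambda\ge1$ so that they exceed $R^t$ for large $R$.

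For $t=1$, let $P_\vartheta$ be the closed cylinder of radius $\sqrt N$ about the line $\mathbb R\vartheta$. Let $A_\vartheta$ and $A_\vartheta^\circ$ consist of the sites at distance $\le\sqrt N$ and $<\sqrt N$, respectively, from the segment $[-R\vartheta,R\vartheta]$. Then $A_\vartheta$ consists of $B_R\cap P_\vartheta$ and $O(1)$ further sites.

In this case every set between $A_\vartheta^\circ$ and $A_\vartheta$ is connected. Indeed, for $y\in\mathbb R^N$, the sites with $\|i-y\|_\infty\le\frac12$ form a nonempty connected set within distance $\sqrt N/2$ of $y$. Every other site has a neighbour strictly closer to $y$. So the sites of an open ball of radius $\sqrt N$ form a connected set, which is adjacent to every site on the boundary of the ball. Two such balls share a site if their centres are less than $\sqrt N/2$ apart.

In both cases, for large $R$, every convex region between $A_\vartheta^\circ$ and $A_\vartheta$ belongs to $\mathcal C_t$ and has $\asymp R^t$ sites.

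*Step 2: the sign of $u(A_\vartheta)$ does not depend on $\vartheta$.* For $\vartheta'$ close to $\vartheta$, we have $A_\vartheta^\circ\subset A_{\vartheta'}\subset A_\vartheta$. If one convex region strictly contains another, it has an extreme point outside the other, and removing that point preserves convexity. We can thus pass from $A_\vartheta$ to $A_{\vartheta'}$ one site at a time within $\mathcal C_t$. By Lemma 3(a), the sign is locally constant. It is constant because the unit sphere is connected for $N\ge2$.

*Step 3: averaging over directions.* Let $\vartheta$ be uniform on the sphere. Then $\mathbb P(i\in P_\vartheta)=\pi(\|i\|)$, where $\pi$ is nonincreasing and $\pi(0)=1$. Since $P_\vartheta$ contains a half-cylinder of radius $1$, we have $\pi(s)\ge c(1+s)^{1-N}$.

For large $R$ we have $u(B_R\cap P_\vartheta)/u(A_\vartheta)\ge\frac12$. This is trivial for $t>1$ and follows from Lemma 3(a) for $t=1$. By Step 2,
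$$\mathbb E|u(A_\vartheta)|\le2\Big|\sum_{i\in B_R}\pi(\|i\|)u_i\Big|\le2\int_0^1\big|u(\{i\in B_R:\pi(\|i\|)\ge x\})\big|\,dx.$$
The set in the integral is a ball $B_s$ with $s\le R$ and $\pi(s)\ge\max(x,\pi(R))$. Put $\omega=\gamma/(2N)$ and $F(s)=\pi(s)^{1+\omega}|u(B_s)|$, for $s$ the norm of a site. Integrating $\max(x,\pi(R))^{-1-\omega}$ gives
$$\mathbb E|u(A_\vartheta)|\le D\,\pi(R)^{-\omega}\max_{s\le R}F(s),\qquad D=2(1+1/\omega).\tag{9}$$

*Step 4: conclusion.* For large $R$, the site $i^*$ lies in $A_\vartheta$ with the fixed probability $\pi(\|i^*\|)>0$. By (7), the left side of (9) is at least a positive multiple of $R^{\gamma/2}$. Since $\pi(R)^{-\omega}=o(R^{\gamma/2})$, the function $F$ is unbounded. Hence $F(R)=\max_{s\le R}F(s)$ for arbitrarily large $R$. For these $R$, (9) reads
$$\mathbb E|u(A_\vartheta)|\le D\,\pi(R)\,|u(B_R)|.$$
Apply Lemma 3(b) with $B=B_R$ and with $\nu$ the law of $A_\vartheta$ divided by $\pi(R)$. Since $t(1-\gamma)=N\gamma d/(2\beta)$, we obtain
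$$c\le R^t\cdot\eta R^{-t\gamma}\cdot(\eta R^{-N\gamma})^{d/(2\beta)}=\eta^{1/r}.\qquad\square$$

### 5.4. Theorem 2

**(i)** We use a form of the doubling trick in which the sums are reused cyclically on spherical shells. Put $\kappa=N^{1/(m-1)}$, $\gamma=\gamma(\kappa)$ and $q_k=2^{\kappa^k}/18$. Fix $k_0$ with $q_{k_0+1-m}\ge1$. For $k\ge k_0$, let
$$S_k=\{i:q_{k+1-m}\le\|i\|<q_{k+1}\},\qquad h(k)=q_{k+1}^{-\gamma/(2\beta)}.$$
Shells whose indices are congruent modulo $m$ are disjoint. For $i\in S_k$, let coordinate $k\bmod m$ of $g_i$ be $\Omega_kK_{h(k)}$, and set all unassigned coordinates to zero. Choose the $\Omega_k>0$ successively so that
$$\Omega_k\ge q_{k+1}\sum_{k_0\le j<k}\Omega_j|S_j|\,h(j)^{-d}.$$

Let $A\in\mathcal A$ have $n\in(q_k,q_{k+1}]$ sites. All of them have norm less than $q_{k+1}$. At most $(3q_{k+1-m})^N\le q_k/2$ of them have norm less than $q_{k+1-m}$. So $|A\cap S_k|\ge n/2$.

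Let $T_A$ be coordinate $k\bmod m$ of the running sum, divided by $\Omega_k|A\cap S_k|$. Later shells of that coordinate do not meet $A$, and earlier ones contribute at most $\|K\|_\infty/n$ in absolute value. By (4),
$$\Delta(A)\le C\big(n^{-1}h(k)^{-d}+h(k)^{2\beta}+n^{-2}\big)\le Cn^{-\gamma},$$
because $h(k)^{-d}\asymp q_k^{1-\gamma}\le n^{1-\gamma}$ and $h(k)^{2\beta}\le n^{-\gamma}$. For $n\le q_{k_0}$, take $T_A=0$.

**(ii)** We use the following theorem of Stromquist and Woodall [9]: *given $q$ nonatomic probability measures on an interval and $\lambda\in[0,1]$, some union of at most $q$ subintervals has measure $\lambda$ for each of them.*

Put $\kappa=N^{1/(m+1)}$ and $\gamma=\gamma(\kappa)$. Suppose that $\Delta(A)\le C|A|^{-\gamma}$ on large connected regions. We have $1<r/\gamma<\kappa=N\kappa^{-m}$, so we can choose $\tau>\kappa$ with $N\tau^{-m}>r/\gamma$. For $0\le j\le m$ and a large integer $R$, set
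$$y_j=N\tau^{j-m},\qquad\lambda_j=R^{y_j-N},\qquad h(j)=R^{-y_j\gamma/(2\beta)}\log R.$$

List the sites of the cube $B=\{0,\dots,R-1\}^N$ along a nearest-neighbour path that visits each of them once. Represent them, in this order, by consecutive unit intervals $I_i$. Consider the step functions equal on $I_i$ to the coordinates of $u_i^{h(k)}$, $0\le k\le m$. Apply the cited theorem to Lebesgue measure and to the nonzero positive and negative parts of these functions, after normalisation.

For each $j$, this gives a union $U_j$ of at most $2m(m+1)+1$ intervals. The numbers $\xi_i=|U_j\cap I_i|\in[0,1]$ satisfy
$$\sum_i\xi_i=R^{y_j},\qquad\sum_i\xi_iu_i^{h(k)}=\lambda_ju^{h(k)}(B)\quad(0\le k\le m).$$
The sites with $\xi_i>0$ form $O(1)$ stretches of the path, and only $O(1)$ of them have $\xi_i<1$. Join each stretch to $0$ by a path in $B$ of at most $NR$ sites. We obtain $A_j\in\mathcal A$ with $|A_j|=R^{y_j}+O(R)\sim R^{y_j}$ and
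$$u^{h(k)}(A_j)-\lambda_ju^{h(k)}(B)=\sum_{i\in E_j}(1-\xi_i)u_i^{h(k)},\qquad E_j\subset A_j,\quad|E_j|=O(R).$$

The $(m+1)\times(m+1)$ matrix with entries
$$\Gamma_{jk}=\lambda_j\,c_{A_j}\cdot u^{h(k)}(B)$$
has rank at most $m$, because the vectors lie in $\mathbb R^m$. Put $\Gamma'_{jk}=c_{A_j}\cdot u^{h(k)}(A_j)$. Applying (6) to $E_j$, then (5), then (6) to $A_j$, we find
$$|\Gamma_{jk}-\Gamma'_{jk}|^2\le CR^{1-y_0\gamma/r}\log^dR\quad\text{for all }j,k,$$
$$|\Gamma'_{jk}-1|\le C(\log R)^{-\beta}\quad\text{for }k\le j,$$
$$|\Gamma'_{jk}|^2\le CR^{(\kappa y_j-y_k)\gamma d/(2\beta)}\log^dR\quad\text{for }k>j.$$
All three bounds tend to zero, since $y_0>r/\gamma$ and $\tau>\kappa$. So $\Gamma$ converges to a triangular matrix with unit diagonal, which contradicts $\det\Gamma=0$. □

### 5.5. Theorem 3

Put $v_i=w_ih_i^{-d/2}$ and $z_i=w_ih_i^2$, so that $w_i=v_i^rz_i^{1-r}$. Under H 3.4, $\mathbb EK_h(X_i)-p(x_0)=(\mu+o(1))h^2$ as $h\to0$. Since $\sum v_i^2=\infty$, any finite set of sites is negligible, and Lemma 1 gives
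$$w(Q)^2\,\mathbb E(p_Q(x_0)-p(x_0))^2\sim\sigma^2\sum_{i\in Q}v_i^2+\mu^2z(Q)^2.\tag{10}$$

For $w_i=1$ and $h_i=b\langle i\rangle^{-1/(d+4)}$, the sums factor over the coordinates. The normalised error then tends to
$$\sigma^2b^{-d}(2-r)^{-N}+\mu^2b^4(1-r/2)^{-2N}.$$
Its minimum over $b$ is $\rho^NM_0$, because (1) can be written $\rho=2^{-r}(1-r/2)^{r-2}$.

For the lower bound, let $M$ be any finite number larger than the upper limit. The constraint that (10) places on $(w,v,z)$ is convex and invariant under dilations. We use this to reduce to power laws.

*Step 1: a compact convex set.* For $s\in(0,\infty)^N$, put $Q_s=\prod_k[0,s_k)$ and $|s|=\prod_ks_k$. Write $\mathbf 1=(1,\dots,1)$. Let $\mathcal K$ be the set of triples $\xi=(W,V,Z)$ of nonnegative Radon measures on $[0,\infty)^N$ such that $V$ has a density $V'$, $W(Q_{\mathbf 1})=1$, and
$$W(E)\le V(E)^rZ(E)^{1-r}\quad\text{for all bounded Borel sets }E,\tag{11}$$
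$$\Big(\sigma^2\int_{Q_s}V'^2+\mu^2Z(Q_s)^2\Big)^{1/2}\le M^{1/2}|s|^{-r/2}W(Q_s)\quad\text{for all }s.\tag{12}$$
Condition (11) is equivalent to the linear inequalities $W\le r\lambda^{1-r}V+(1-r)\lambda^{-r}Z$, $\lambda>0$. It is therefore convex and closed under vague limits. Condition (12) is also convex, so $\mathcal K$ is convex.

By the Cauchy–Schwarz inequality, (11) and (12) imply
$$W(E)\le C(|E|/|s|)^{r/2}W(Q_s)\qquad(E\subset Q_s).\tag{13}$$
In particular, there is $\lambda_0<1$ such that $W(Q_s)\le2W(Q_{\lambda s})$ for $\lambda_0\le\lambda\le1$. For each fixed $s$, it follows that $W(Q_s)$ is bounded above and away from zero on $\mathcal K$. By (12), $Z(Q_s)$ and $\int_{Q_s}V'^2$ are bounded too.

By (13), thin neighbourhoods of $\partial Q_s$ have uniformly small $W$-measure. So $W(Q_s)$ converges along vaguely convergent sequences in $\mathcal K$. The left side of (12) is lower semicontinuous, as $Q_s$ is open in $[0,\infty)^N$. Hence $\mathcal K$ is vaguely compact.

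*Step 2: $\mathcal K$ is not empty.* Let $sE$ denote the coordinatewise dilation of $E$, and define
$$(D_s\xi)(E)=\big(W(sE),\ |s|^{(r-1)/2}V(sE),\ |s|^{r/2}Z(sE)\big).$$
These linear maps satisfy $D_sD_{s'}=D_{ss'}$ and preserve (11) and (12). Thus $\bar D_s\xi=D_s\xi/W(Q_s)$ defines a continuous map of $\mathcal K$ into itself.

Let $\xi_0$ have the densities $w_i,v_i,z_i$ on each cube $i+Q_{\mathbf 1}$. It satisfies (11) by Hölder's inequality. By (10), it satisfies (12) when the $s_k$ are integers at least equal to some $n_0$. So $\bar D_{n\mathbf 1}\xi_0$ satisfies (11), and satisfies (12) when all $s_k\in n^{-1}\{n_0,n_0+1,\dots\}$. The mesh of this grid tends to zero, so the estimates of Step 1, applied to grid boxes, give a vague limit point as $n\to\infty$. Approximating each box from outside by grid boxes shows that this limit belongs to $\mathcal K$.

*Step 3: a common eigenvector.* We argue in the manner of Krein and Rutman [7]. By Zorn's lemma and compactness, there is a minimal nonempty compact convex set $\mathcal K'\subset\mathcal K$ invariant under all the $\bar D_s$.

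Fix $s$. The Schauder–Tychonoff theorem gives a fixed point of $\bar D_s$ in $\mathcal K'$. So for some $\chi(s)>0$, the set $\{\xi\in\mathcal K':D_s\xi=\chi(s)\xi\}$ is nonempty. It is compact and convex, and it is invariant because the dilations commute. By minimality it equals $\mathcal K'$.

Take any $\xi\in\mathcal K'$. Then $\chi(s)=W(Q_s)$ is positive, monotone and multiplicative, so $\chi(s)=\prod_ks_k^{a_k}$. Evaluating $D_s\xi=\chi(s)\xi$ on $Q_{\mathbf 1}$ shows that, on the open orthant, the three measures have the densities
$$\prod_ka_kx_k^{a_k-1},\qquad\nu\prod_kx_k^{a_k-(1+r)/2},\qquad\zeta\prod_k(a_k-r/2)\,x_k^{a_k-r/2-1},$$
where $\nu$ is a constant and $\zeta=Z(Q_{\mathbf 1})$.

*Step 4: the constant.* By (11), $\nu>0$. Square integrability of $V'$ on $Q_{\mathbf 1}$ then forces $a_k>r/2$ for all $k$. Shrinking $E$ to the point $\mathbf 1$ in (11) gives
$$\prod_ka_k\le\nu^r\zeta^{1-r}\prod_k(a_k-r/2)^{1-r}.$$
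Now use (12) with $s=\mathbf 1$, together with the weighted arithmetic–geometric mean inequality $\sigma^2x+\mu^2y\ge M_0x^ry^{1-r}$:
$$M\ge\frac{\sigma^2\nu^2}{\prod_k(2a_k-r)}+\mu^2\zeta^2\ge M_0\prod_kf(a_k),\qquad f(a)=\frac{a^2}{2^r(a-r/2)^{2-r}}.$$
Since $f'(a)/f(a)=r(a-1)/(a(a-r/2))$, the minimum of $f$ on $(r/2,\infty)$ is $f(1)=\rho$. Hence $M\ge\rho^NM_0$. □
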